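\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wtgg}{\widetilde{\nabla}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Acceleration of gradient methods with relative noise\\ requires nearly logarithmic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many vectors a first-order method must store to outperform gradient descent when every gradient carries a relative error of fixed size $\alpha\in(0,1)$. With exact gradients, two vectors give the optimal complexity $O(\sqrt{\kappa}\ln(1/\varepsilon))$ for smooth strongly convex functions with condition number $\kappa$. We prove that for every fixed $\alpha>0$ a method storing $m$ vectors needs at least $\kappa(\log\kappa)^{-O(m)}\ln(1/\varepsilon)$ oracle calls. Its coefficients may change arbitrarily from step to step, and may depend continuously on exact function values and on all inner products of the answers. Thus, among such methods with bounded memory, gradient descent is optimal up to logarithmic factors. Conversely, for every $\alpha<1$ and $m\le\frac12\log_2\kappa$ we give a method with $m$ vectors and complexity $\kappa e^{-\Omega(m)}\ln(1/\varepsilon)$. The memory needed to lower the exponent of $\kappa$ is therefore of order $\log\kappa$, up to a factor $\log\log\kappa$. The same dichotomy holds without strong convexity.
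\end{abstract}

\section{Introduction}

The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f$ is convex and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz in the Euclidean norm. Unless stated otherwise, $f$ is also $\mu$-strongly convex and $\kappa=L/\mu$. We write $x^*$ for a minimizer, $f^*=f(x^*)$, $x^0$ for the starting point and $R=\|x^0-x^*\|$.

Gradients are available only through an oracle with composite noise~\cite{VG1}:
\begin{equation}\label{eq:noise}
\|\wtgg f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta,\qquad 0<\alpha<1,\quad\delta\ge0.
\end{equation}
The error is adversarial and is chosen anew at each call. The case $\delta=0$ is called \emph{relative noise}. All our lower bounds use only this case. The number $\alpha$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

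We refine the usual class of linear-span methods by counting the vectors that a method keeps.

\begin{definition}\label{def:method}
An \emph{$m$-vector method} starts from $z_1^0=\dots=z_m^0=0$ and, for $k=0,1,\dots$, performs
\begin{equation}\label{eq:method}
x^k=x^0+\sum_{i=1}^m c_i^kz_i^k,\qquad
z_i^{k+1}=\sum_{j=1}^mF_{ij}^kz_j^k+b_i^k\,\wtgg f(x^k).
\end{equation}
Its output after $N$ calls is $x^N$. The \emph{record} of the first $k$ calls consists of the Gram matrix of the answers $\wtgg f(x^0),\dots,\wtgg f(x^{k-1})$ and the exact values $f(x^0),\dots,f(x^{k-1})$. The coefficients $c^k$ are a function of the record of the first $k$ calls, and $F^k,b^k$ are functions of the record of the first $k+1$ calls. These functions must be continuous on the set of all pairs formed by a positive semidefinite matrix with positive diagonal and a real vector. They may depend in any way on $k,N,d,L,\mu,\alpha,R$.
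\end{definition}

The starting point and all scalars are stored for free. Let $N_m(\alpha,\kappa,\varepsilon)$ be the least $N$ for which some $m$-vector method guarantees $\|x^N-x^*\|\le\varepsilon R$ under relative noise, in every dimension. For fixed $\alpha$, gradient descent gives $N_1=\widetilde O(\kappa)$~\cite{Polyak}. Our question is how large $m$ must be before the exponent of $\kappa$ drops below $1$.

\section{Motivation}

\subsection{Methods with few vectors}

Definition~\ref{def:method} contains every method with prescribed coefficients, however irregular. Gradient descent with any step size schedule has $m=1$. The heavy ball method, Nesterov's method and RE-AGM~\cite{VG1,VKK} have $m=2$, also when they are restarted at prescribed times. The definition also contains many adaptive methods: Polyak's step size, the Fletcher--Reeves and Polak--Ribi\`ere methods with prescribed step sizes, and L-BFGS or Anderson mixing with a window of length $O(m)$, prescribed step sizes and regularized denominators.

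Relative noise usually models rounding or compression of the gradient~\cite[Section~2]{VG1}. These devices are used when vectors are expensive to store or to send. A remedy for the noise that needs many additional vectors therefore has a real cost.

\subsection{Memory as a rank}

We say that a lower triangular matrix has \emph{order at most $m$} if, for every $t$, its submatrix with rows $\ge t$ and columns $<t$ has rank at most $m$. The following fact is standard in the theory of time-varying systems~\cite{DV}.

\begin{proposition}\label{prop:order}
Every run of an $m$-vector method has the form $x^k=x^0-\sum_{s<k}H_{ks}\wtgg f(x^s)$, where $H$ is strictly lower triangular of order at most $m$.
\end{proposition}
\begin{proof}
We have $H_{ks}=-(c^k)^TF^{k-1}\cdots F^{s+1}b^s$. For $s<t\le k$ this is the inner product of a vector in $\R^m$ that does not depend on $s$ with one that does not depend on $k$.
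\end{proof}

\section{Related Work}

\subsection{Relative error}

The known bounds for strongly convex functions are listed below, with logarithmic factors omitted.
\begin{itemize}
\item Gradient descent has complexity $\kappa$ for every fixed $\alpha<1$~\cite{Polyak}.
\item The complexity $\sqrt\kappa$ survives when $\alpha=O(\kappa^{-1/2})$~\cite{Gannot,Kornilov}. RE-AGM attains $\sqrt\kappa+\alpha\kappa$ for $\alpha\le1/3$~\cite{VKK,VG1}.
\item The best upper bound known to us is $\sqrt\kappa+\alpha^2\kappa$. It is proved in~\cite{VTG} for $\alpha\le1/3$, and in~\cite{LongTails} for all $\alpha<1$ with $\kappa$ replaced by $\kappa/(1-\alpha)$. For fixed $\alpha$ it is linear in $\kappa$.
\item Vasin and Gasnikov~\cite[Theorems~10.1 and~10.2]{VG1} asserted that, for fixed $\alpha$, no first-order method has a better exponent than gradient descent. They later pointed out that the proof is incorrect~\cite[Remark~2.1]{VG2}.
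\item The lower bound that replaced it is $\kappa^{\pi/(2(\pi-\arcsin\alpha))}$, for all linear-span methods~\cite{VG2}. Its exponent is below $1$ for every $\alpha<1$ and tends to $1/2$ as $\alpha\to0$.
\end{itemize}
Numerical studies of momentum and long steps under relative noise appear in~\cite{LRP,Vernimmen}.

\subsection{Memory}

Trade-offs between queries and bits of memory are known for nonsmooth convex problems~\cite{MSSV,MNS}. They concern the dependence on the dimension. Stationary recursions with finitely many vectors are studied in~\cite{ASS}, and the memory of subspace methods that do not know $\mu$ in~\cite{KDG}. These works use exact gradients. When $\alpha=0$ and $\mu$ is known, two vectors are optimal~\cite{Nesterov}, and even one vector lowers the exponent of $\kappa$~\cite{Silver}. We know of no earlier result in which gradient noise forces the memory to grow.

\subsection{Tools}

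We use duality for performance estimation problems~\cite{DT,THG}. The resulting multipliers are time-varying versions of those of Zames and Falb~\cite{ZF} and of Willems and Brockett~\cite{WB}. We also use the determinant growth argument of Lai and Wei~\cite{LW}, and successive low-rank truncation as in tensor-train rounding~\cite{Oseledets}.

Our method approximates a fractional derivative by a geometric ladder of filters, as in~\cite{Oustaloup}. Several momentum vectors with different damping were proposed, for another purpose, in~\cite{AggMo}. The estimate of the boundary term in Lemma~\ref{lem:section} follows an idea of Helson and Szeg\H{o}~\cite{HS}.

\section{Contribution}

\begin{itemize}
\item The main result is a lower bound for all $m$-vector methods and all $\alpha>0$ (Theorem~\ref{th:lower}). For small $\varepsilon$ it reads
\[
N_m(\alpha,\kappa,\varepsilon)\ge\frac{\kappa}{(\log_24\kappa)^{Cm}}\,\ln\frac1\varepsilon .
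\]
For convex functions the worst-case error after $N$ calls is at least $LR^2/\bigl(N(\log_24N)^{Cm}\bigr)$ (Theorem~\ref{th:lowerconvex}).

\item For all $\alpha<1$, $m\le1+\frac12\log_2\kappa$ and small $\varepsilon$, a method with constant coefficients (Theorem~\ref{th:upper}) gives
\[
N_m(\alpha,\kappa,\varepsilon)\le C\kappa\,e^{-cm}\ln\frac1\varepsilon .
\]
With logarithmic memory this is $O(\kappa^{1-c}\ln(1/\varepsilon))$. Regularization carries the gain over to convex functions (Theorem~\ref{th:reg}).

\item Together the two bounds determine the memory needed for any polynomial acceleration, up to a factor $\log\log\kappa$ (Corollary~\ref{cor:threshold}). They also settle the assertion of~\cite{VG1}. It is false for general methods. It is true, up to logarithmic factors, for the methods of Definition~\ref{def:method} with bounded $m$, which include RE-AGM.
\end{itemize}
The proofs are given in the Appendix.

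\section{Multiscale momentum}

The method below keeps running averages of its own steps over the time scales $1,2,4,\dots,2^{p-1}$. It stores $x^k-x^0$ and $u_0,\dots,u_{p-1}$, so it is a $(p+1)$-vector method.

\begin{algorithm}[H]
\caption{Multiscale Momentum}\label{alg:msm}
\begin{algorithmic}[1]
\State {\bf Input:} starting point $x^0$, number of steps $N$, number of scales $p$, parameters $L$ and $\alpha$.
\State {\bf Set} $\gamma=1-\alpha$, \ $\beta=1-\gamma/1000$, \ $h=\gamma/(56L)$.
\State {\bf Set} $w_j=(1-\beta)\beta^j$, \ $\omega_j=1/(1+2^{-j})$, \ $u_j=0$ \ for $j=0,\dots,p-1$.
\For{$k=1,\dots,N$}
\State $\displaystyle v_k=\frac{\wtgg f(x^{k-1})+\sum_jw_j\omega_ju_j}{\beta^p+\sum_jw_j\omega_j}$,
\State $x^k=x^{k-1}-hv_k$,
\State $u_j=\omega_ju_j+(1-\omega_j)v_k$ \ for $j=0,\dots,p-1$.
\EndFor
\State {\bf Output:} $x^N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
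Let $f$ be $L$-smooth and $\mu$-strongly convex, let $\wtgg f$ satisfy~\eqref{eq:noise}, and let $0\le p\le\frac12\log_2\kappa$. Then Algorithm~\ref{alg:msm} satisfies
\[
f(x^N)-f^*\le\frac{3}{2\beta^{p}}\left(1-\frac{(1-\alpha)^2}{112\,\beta^p\kappa}\right)^N\bigl(f(x^0)-f^*\bigr)+\frac{8}{(1-\alpha)^2}\,\frac{\delta^2}{\mu}.
\]
\end{theorem}

\begin{remark}
Each additional vector multiplies the rate by $1/\beta>1$. The contribution of the absolute noise does not grow with $p$. We have not optimized the constants.
\end{remark}

\section{Regularization}

For a convex $f$ we apply the method to $f_\mu(x)=f(x)+\frac\mu2\|x-x^0\|^2$, with the oracle $\wtgg f(x)+\mu(x-x^0)$. As observed in~\cite[Section~7]{VG1}, this turns relative noise into composite noise. No additional vector is needed.

\begin{theorem}\label{th:reg}
Let $f$ be convex and $L$-smooth, let the noise be relative, and let $0<\varepsilon\le LR^2$. With regularization, Algorithm~\ref{alg:msm} reaches $f(x^N)-f^*\le\varepsilon$ using at most $C\ln(2LR^2/\varepsilon)$ vectors and
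\[
N\le C\left(\frac{LR^2}{\varepsilon}\right)^{1-(1-\alpha)/1400}\ln\frac{2LR^2}{\varepsilon}.
\]
\end{theorem}

\section{Lower Bounds}

\begin{theorem}\label{th:lower}
For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $m,N\ge1$, $\kappa=L/\mu\ge2$, $R>0$, $d\ge2N+4$ and $x^0\in\R^d$. For every $m$-vector method there are an $L$-smooth $\mu$-strongly convex function on $\R^d$ with $\|x^0-x^*\|=R$, and answers with relative noise $\alpha$, such that
\[
\min_{k\le N}\|x^k-x^*\|\ge\frac{\alpha^2}{70}\,R\,\exp\left(-\frac{(\log_24\kappa)^{Cm}}{\kappa}\,N\right).
\]
\end{theorem}

\begin{theorem}\label{th:lowerconvex}
For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $1\le m\le\log_24N$ and $d\ge2N+4$. For every $m$-vector method there are an $L$-smooth convex function on $\R^d$ with $\|x^0-x^*\|=R$, and answers with relative noise $\alpha$, such that
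\[
\min_{k\le N}f(x^k)-f^*\ge\frac{LR^2}{N(\log_24N)^{Cm}}.
\]
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $\kappa\ge4$ and $\varepsilon\le\min\{1/\kappa,\alpha^4/4900\}$. Then
\[
\frac{\kappa}{(\log_24\kappa)^{Cm}}\le\frac{N_m(\alpha,\kappa,\varepsilon)}{\ln(1/\varepsilon)}\le\frac{450}{(1-\alpha)^2}\,\kappa\,e^{-(1-\alpha)(m-1)/1000},
\]
the first inequality for all $m$ and the second for $m\le1+\frac12\log_2\kappa$. In particular, fix $0<\theta<(1-\alpha)/1400$. For all large $\kappa$, the least $m$ with $N_m\le\kappa^{1-\theta}\ln(1/\varepsilon)$ satisfies
\[
c\,\theta\,\frac{\ln\kappa}{\ln\ln\kappa}\le m\le C\,\theta\ln\kappa .
\]
\end{corollary}

The lower bounds rest on a statement about matrices. An \emph{interval} is a set of consecutive indices, and $K_I$ is the principal submatrix of $K$ on $I$.

\begin{theorem}\label{th:matrix}
Let $\tau_k>0$ be weights on a finite interval, and let norms and adjoints refer to $\ip uv=\sum_k\tau_ku_kv_k$. Let $K$ be lower triangular, with unit diagonal and of order at most $m$, where $m\ge1$. Let $P$ have nonnegative entries, with $P\one\le\one$ and $P^*\one\le\one$. Suppose that $T=(\Id-P)K$ is invertible and that, for some $D\ge1$,
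\begin{equation}\label{eq:hyp}
\sup_{\lambda\ge0}\|(\Id+\lambda K)^{-1}\|\le D,\qquad\|T\|\le D,\qquad\|T^{-1}\|\le D.
\end{equation}
Then $\|K_I\|\le|I|\,(\log_24|I|)^{Cm}$ for every interval $I$, where $C$ depends only on $D$.
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{th:lower} has the following plan. The matrix $K$ is essentially the matrix $H$ of Proposition~\ref{prop:order}, and $\|K_I\|$ measures the total step length that the method achieves during $I$.

If the method succeeds on all instances, duality produces $\tau$ and $P$ satisfying~\eqref{eq:hyp} with $D=6/\alpha^2$. The Markov chain $P$ cannot keep returning to one state, because $K$ is triangular (Lemma~\ref{lem:return}). A determinant identity then shows that, while no stored vector is forgotten, $\|K_I\|$ grows only linearly up to a logarithmic factor (Lemma~\ref{lem:key}). When a vector is forgotten, the rank drops by one at all longer time scales. This can happen only $m$ times. Adaptive coefficients are handled by a fixed point argument.
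\end{remark}

\begin{remark}
We list what is not proved. A factor $\log\log\kappa$ remains in Corollary~\ref{cor:threshold}, and the optimal exponent with unlimited memory remains undetermined. The constant $C$ in Theorem~\ref{th:lower} is large for small $\alpha$, so the theorem describes the regime $\kappa\to\infty$ at fixed $\alpha$. Definition~\ref{def:method} counts linearly combined vectors and not bits. It excludes randomization and discontinuous rules, such as backtracking and adaptive restarts.
\end{remark}

\appendix

\section{Auxiliary Results}

\begin{theorem}[\cite{THG}]\label{th:interp}
Let $(x_i,g_i,f_i)$ be a finite family in $\R^d\times\R^d\times\R$. A convex $L$-smooth function with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ exists if and only if, for all $i,j$,
\[
f_i\ge f_j+\ip{g_j}{x_i-x_j}+\tfrac1{2L}\|g_i-g_j\|^2 .
\]
\end{theorem}

\begin{theorem}[\cite{Kakutani}]\label{th:kakutani}
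Let $\mathcal D$ be a nonempty compact convex subset of a Euclidean space. Let $\Phi$ assign a nonempty convex subset of $\mathcal D$ to each point of $\mathcal D$, and let $\Phi$ have closed graph. Then $r\in\Phi(r)$ for some $r\in\mathcal D$.
\end{theorem}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. We write $\Pi_I$ for the coordinate projection onto a set $I$. For an interval $I$, $\Pi_{<I}$ and $\Pi_{>I}$ project onto the indices before and after $I$. Put
\[
S_\lambda(Y)=\lambda Y(\Id+\lambda Y)^{-1}=\Id-(\Id+\lambda Y)^{-1}.
\]

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item For lower triangular matrices, restriction to an interval respects products and inverses, and inversion preserves the order. In particular, $S_\lambda(Y_I)=S_\lambda(Y)_I$, and $S_\lambda(Y)$ has order at most $m$ if $Y$ does.
\item Let $Z$ be a submatrix of $Y$ with the same rank as $Y$. Let $Y_c$ and $Y_r$ consist of the columns and of the rows of $Y$ that meet $Z$. Then $Y=Y_cZ^+Y_r$, where $Z^+$ is the pseudoinverse.
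\item If all eigenvalues of $Y$ lie in $[0,1/2)$ and $\|Y-Y^2\|\le1/8$, then $\|Y\|\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. In block form, $(Y^{-1})_{ii}=Y_{ii}^{-1}$ and $(Y^{-1})_{21}=-Y_{22}^{-1}Y_{21}Y_{11}^{-1}$.

2. Take a full-rank factorization $Y=UV$. Then $Z=U_0V_0$, where $U_0$ has full column rank and $V_0$ has full row rank. Hence $Y_cZ^+Y_r=UV_0V_0^+U_0^+U_0V=UV$.

3. Let $\chi(t)=\frac12(1-\sqrt{1-4t})$. Its Taylor series has nonnegative coefficients and converges for $|t|<1/4$. The identity $y=\chi(y-y^2)$ holds in a complex neighbourhood of $[0,1/2)$. So $Y=\chi(Y-Y^2)$ and $\|Y\|\le\chi(1/8)<1/4$.
\end{proof}

\section{Proofs for Multiscale Momentum}

We use the notation of Algorithm~\ref{alg:msm}. Note that $\beta^p+\sum_jw_j=1$. Put
\[
\vartheta=\frac{\gamma^2}{112\,\beta^p\kappa},\qquad q=1-\vartheta,\qquad
\phi(s)=\beta^p+\sum_{j<p}w_j\,\frac{s}{s+2^{-j}} .
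\]
Since $\beta^{-p}\le2^p$ and $4^p\le\kappa$, we have $\vartheta\le2^{-p}/112$. In particular, $1/2\le\omega_j\le q$.

\begin{lemma}\label{lem:phase}
If $\operatorname{Re}s\ge-2^{-p}$, then $\operatorname{Re}\phi(s)>0$ and $|\overline{\phi(s)}-\phi(s)|\le\frac{\gamma}{12}|\phi(s)|$.
\end{lemma}
\begin{proof}
First let $\operatorname{Re}s\ge0$. For $\eta>0$, the number $s/(s+\eta)$ has nonnegative real part, which is at least $1/2$ if $|s|\ge\eta$. Its imaginary part has modulus at most $\min\{|s|/\eta,\eta/|s|\}$. Let $i$ be the number of indices $j<p$ with $2^{-j}>|s|$. Then $\operatorname{Re}\phi(s)\ge\beta^i/2$ and
\[
|\operatorname{Im}\phi(s)|\le(1-\beta)\Bigl(\sum_{j\ge i}\beta^j2^{i-j}+\sum_{j<i}\beta^j2^{j+1-i}\Bigr)\le6(1-\beta)\beta^i .
\]
Replacing $s$ by $s-2^{-p}$ changes $\phi$ by at most $\sum_{j<p}w_j2^{j+1-p}\le4(1-\beta)\beta^p$. At the shifted point we therefore have $\operatorname{Re}\phi\ge\beta^i/4$ and $|\operatorname{Im}\phi|\le10(1-\beta)\beta^i$. It remains to note that $80(1-\beta)\le\gamma/12$.
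\end{proof}

Consider two-sided sequences of vectors with the inner product $\ip ab=\sum_kq^{-k}\ip{a_k}{b_k}$. The delay $(za)_k=a_{k-1}$ is $q^{-1/2}$ times a unitary operator, and $q^{-1/2}\le1+2^{-p}$. Let $U=\phi(1-z)$. By Lemma~\ref{lem:phase}, both $U$ and $U^{-1}$ are convergent power series in $z$, and
\begin{equation}\label{eq:normal}
\|U^*a\|=\|Ua\|,\qquad\|U^*a-Ua\|\le\tfrac\gamma{12}\|Ua\| .
\end{equation}

\begin{lemma}\label{lem:section}
Let $\hat g$ be supported on $[0,N]$. Write $v=U^{-1}\hat g=v_-+v_+$, where $v_-$ is supported on $k\le N$ and $v_+$ on $k>N$. Then $\|U^*v_--\hat g\|\le\frac\gamma4\|\hat g\|$.
\end{lemma}
\begin{proof}
By~\eqref{eq:normal}, $\|U^*v-\hat g\|\le\frac\gamma{12}\|\hat g\|$. The sequence $Uv_+$ is supported on $k>N$, while $U^*v_-$ and $\hat g$ are supported on $k\le N$. Hence
\[
\tfrac12\|Uv_+\|^2\le\ip{Uv_+}{U^*v_+}=\ip{Uv_+}{U^*v-\hat g}\le\tfrac\gamma{12}\|Uv_+\|\,\|\hat g\| .
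\]
So $\|U^*v_+\|\le\frac\gamma6\|\hat g\|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Put $g_k=\nabla f(x^k)$ for $0\le k\le N$. Put $\hat g_k=\wtgg f(x^{k-1})$ and $\check g_k=g_{k-1}$ for $1\le k\le N$. Extend the three sequences by zero. If $a_{j,k}=\omega_ja_{j,k-1}+(1-\omega_j)g_k$ with $a_{j,-1}=0$, then
\[
(Ug)_k=\beta^pg_k+\sum_jw_j(g_k-a_{j,k})=\beta^pg_k+\sum_jw_j\omega_j(g_k-a_{j,k-1}).
\]
The same formula shows that the steps $v_k$ of the algorithm are the entries of $U^{-1}\hat g$.

Define affine minorants of $f$ by $\Lambda_{j,-1}\equiv f^*$ and
\[
\Lambda_{j,k}(x)=\omega_j\Lambda_{j,k-1}(x)+(1-\omega_j)\bigl(f(x^k)+\ip{g_k}{x-x^k}\bigr).
\]
The slope of $\Lambda_{j,k}$ is $a_{j,k}$. Put $E_{j,k}=f(x^k)-\Lambda_{j,k}(x^k)\ge0$. Theorem~\ref{th:interp} gives
\begin{align*}
f(x^k)&\le f(x^{k-1})-h\ip{g_k}{v_k}-\tfrac1{2L}\|g_k-g_{k-1}\|^2,\\
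E_{j,k}&\le\omega_j\Bigl(E_{j,k-1}-h\ip{g_k-a_{j,k-1}}{v_k}-\tfrac1{2L}\|g_k-g_{k-1}\|^2\Bigr).
\end{align*}
Let $V_k=\beta^p(f(x^k)-f^*)+\sum_jw_jE_{j,k}$. Using $f-f^*\le\|\nabla f\|^2/(2\mu)$ and $\vartheta\beta^p/(2\mu)=h\gamma/4$, we obtain
\[
V_k\le qV_{k-1}+\tfrac{h\gamma}4\|g_{k-1}\|^2-h\ip{(Ug)_k}{v_k}-\tfrac1{4L}\|g_k-g_{k-1}\|^2 .
\]
Put $a=\|\check g\|$, $b=\|g-\check g\|$ and $e^2=\delta^2\sum_{k=1}^Nq^{-k}\le\delta^2q^{-N}/\vartheta$. Multiplying by $q^{-k}$ and summing gives
\begin{equation}\label{eq:summed}
q^{-N}V_N\le V_0+\tfrac1{4L}\|g_0\|^2+\tfrac{h\gamma}4a^2-\tfrac1{4L}b^2-h\ip g{U^*v_-}.
\end{equation}
By~\eqref{eq:noise}, $\|\hat g-\check g\|\le\alpha a+e$, so $\|\hat g\|\le2a+e$. Lemma~\ref{lem:section} and Young's inequality yield
\[
\ip g{U^*v_-}\ge\gamma a^2-ae-\Bigl(\tfrac\gamma4a+\tfrac54b\Bigr)(2a+e)\ge\tfrac\gamma4a^2-\tfrac{14}\gamma b^2-\tfrac4\gamma e^2 .
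\]
Since $14h/\gamma=1/(4L)$, the terms with $a$ and $b$ cancel in~\eqref{eq:summed}. Also $V_0+\frac1{4L}\|g_0\|^2\le\frac32(f(x^0)-f^*)$. Therefore
\[
\beta^p\bigl(f(x^N)-f^*\bigr)\le V_N\le\tfrac32q^N\bigl(f(x^0)-f^*\bigr)+\frac{4h\delta^2}{\gamma\vartheta}.
\]
Divide by $\beta^p$ and use $\vartheta\beta^p=h\gamma\mu/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
Since $\ip{\nabla f(x)}{x-x^*}\ge0$, we have
\[
\|\nabla f(x)\|\le\|\nabla f(x)+\mu(x-x^*)\|\le\|\nabla f_\mu(x)\|+\mu R .
\]
So the oracle for $f_\mu$ satisfies~\eqref{eq:noise} with the same $\alpha$ and with $\delta=\mu R$. Take $\mu=\gamma^2\varepsilon/(20R^2)$, $\kappa=1+L/\mu$ and $p=\lfloor\frac12\log_2\kappa\rfloor$. Then $\beta^p\le2\kappa^{-\gamma/1400}$, and the last term in Theorem~\ref{th:upper} is $2\varepsilon/5$. For a suitable $N$ within the stated bound the first term is at most $\varepsilon/2$. Finally, $f(x^N)-f^*\le f_\mu(x^N)-\min f_\mu+\mu R^2/2\le\varepsilon$.
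\end{proof}

\section{Proof of the Matrix Theorem}

In this section $c$ and $C$ depend only on $D$.

\subsection{Return probabilities}

Put $M=\Id-P$, $G_\lambda=\lambda(\lambda\,\Id+M)^{-1}$ and $S_\lambda=S_\lambda(K)$ for $\lambda>0$. By Schur's test $\|P\|\le1$, so $\ip v{Mv}\ge0$ for all $v$. It follows that $\|G_\lambda\|\le1$, $\|\Id-G_\lambda\|\le1$ and $\|G_\lambda^*u\|^2\le\ip u{G_\lambda u}$.

Let $Z_\lambda=G_\lambda^{-1}S_\lambda$. From $MK=T$ we get the identities
\begin{gather}
Z_\lambda=S_\lambda+T(\Id-S_\lambda),\qquad Z_\lambda^{-1}=G_\lambda+T^{-1}(\Id-G_\lambda),\label{eq:Z}\\
\Id-S_\lambda=\bigl(\Id-S_\lambda+S_\lambda T^{-1}\bigr)(\Id-G_\lambda).\label{eq:compare}
\end{gather}
In particular, $\|Z_\lambda\|\le C$ and $\|Z_\lambda^{-1}\|\le C$.

\begin{lemma}\label{lem:return}
There is $c\in(0,1]$ such that $G_\lambda(k,k)\le(\lambda/\lambda_0)^c\,G_{\lambda_0}(k,k)$ for every $k$ and all $0<\lambda\le\lambda_0\le1$.
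\end{lemma}
\begin{proof}
We have $\lambda\frac{d}{d\lambda}G_\lambda=G_\lambda-G_\lambda^2$. So it suffices to find $\eta=\eta(D)>0$ with $G_\lambda^2(k,k)\le(1-\eta)G_\lambda(k,k)$ for all $\lambda<1$. Fix $\lambda<1$, drop it from the notation, put $p=G(k,k)$, and suppose that $G^2(k,k)>(1-\eta)p$. We reach a contradiction when $\eta$ is small.

Consider a chain that, at each step, halts with probability $\lambda/(1+\lambda)$. Otherwise it moves from $j$ to $i$ with probability $P(j,i)$, and it disappears with the remaining probability. Then $G(j,i)$ is the probability that the chain started at $j$ halts at $i$. Let $\psi_j$ be the probability that it visits $k$, so that $\psi_k=1$. Let $G^0(j,i)$ be the probability that it halts at $i$ without having visited $k$. Decomposing at the first visit to $k$ gives
\begin{equation}\label{eq:first}
Gu=G^0u+(Gu)_k\,\psi,\qquad G(j,k)=p\,\psi_j,\qquad G^0\one\le\one-\psi .
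\end{equation}
Define $\psi^*$ in the same way from $P^*$, and put $V=\tau_k/p$. From $G^*\one\le\one$ and $G\one\le\one$ we get $\ip\one\psi\le V$ and $\ip\one{\psi^*}\le V$. Moreover,
\[
\frac{\ip\psi{\psi^*}}{V}=\frac{G^2(k,k)}{p}=(G\psi)_k>1-\eta .
\]

\emph{The vector $\psi$ is nearly fixed by $S$.} By~\eqref{eq:first}, $G\psi\ge(1-\eta)\psi$ entrywise. Since $\|G\|\le1$, this gives $\|\psi-G\psi\|^2\le2\eta\|\psi\|^2$. By~\eqref{eq:compare}, $\|\psi-S\psi\|\le C\sqrt\eta\,\|\psi\|$.

\emph{It is nearly an indicator.} Entrywise, $\psi(1-\psi)+\psi^*(1-\psi^*)\le\psi+\psi^*-2\psi\psi^*$. Hence $\ip\psi{\one-\psi}\le2\eta V$ and $\|\psi\|^2\ge(1-3\eta)V\ge V/2$. Let
\[
B=\{j:\psi_j\ge1-\sqrt\eta\},\qquad\chi=\Pi_B\psi .
\]
Outside $B$ we have $\psi_j^2\le\psi_j(1-\psi_j)/\sqrt\eta$. So $\|\psi-\chi\|^2\le4\sqrt\eta\,\|\psi\|^2$, and therefore
\begin{equation}\label{eq:chi}
\|\chi-S\chi\|\le C\eta^{1/4}\|\chi\| .
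\end{equation}

\emph{On $B$ the matrix $S$ has nearly rank one.} For $j\in B$, Cauchy--Schwarz and~\eqref{eq:first} give $(G^0u)_j^2\le\sqrt\eta\sum_iG(j,i)u_i^2$. Summing with the weights $\tau_j$ and using $G^*\one\le\one$ gives $\|\Pi_BG^0\|\le\eta^{1/4}$. Let $Y$ be the principal submatrix of $S=GZ$ on $B$. By~\eqref{eq:first}, for each $u$ the vector $Yu$ lies within $C\eta^{1/4}\|u\|$ of a multiple of $\chi$. That multiple has norm at most $C\|u\|$.

Together with~\eqref{eq:chi}, this gives $\|Y-Y^2\|\le C\eta^{1/4}$ and $\|Y\|\ge1-C\eta^{1/4}$. But $Y$ is triangular, and its diagonal entries equal $\lambda/(1+\lambda)<1/2$. For small $\eta$ this contradicts Lemma~\ref{lem:algebra}(3).
\end{proof}

From now on we use the orthonormal basis obtained by rescaling the coordinates. This preserves triangularity, the order and the diagonal entries. By Lemma~\ref{lem:algebra}(1), $\|(\Id+\lambda K_J)^{-1}\|\le D$ for every interval $J$ and all $\lambda\ge0$.

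\begin{lemma}\label{lem:rows}
If $I\subset J$ are intervals and $\lambda\|K_I\|_1\le1$, then $\|\Pi_IS_\lambda(K_J)\|^2\le Cm\,(\lambda\|K_I\|_1)^c$.
\end{lemma}
\begin{proof}
Put $\lambda_0=1/\|K_I\|_1\le1$. The matrix $S_\lambda(K_J)$ is a submatrix of $S_\lambda$. By~\eqref{eq:Z} and Lemma~\ref{lem:return},
\[
\|\Pi_IS_\lambda\|^2\le C\|\Pi_IG_\lambda\|_F^2\le C\sum_{k\in I}G_\lambda(k,k)
\le C\Bigl(\frac\lambda{\lambda_0}\Bigr)^c\operatorname{tr}(\Pi_IG_{\lambda_0})
\le C\Bigl(\frac\lambda{\lambda_0}\Bigr)^c\|\Pi_IS_{\lambda_0}\|_1 .
\]
The matrix $\Pi_IS_{\lambda_0}$ consists of two parts. The part $S_{\lambda_0}(K_I)$ has trace norm at most $D$. The part $\Pi_IS_{\lambda_0}\Pi_{<I}$ has rank at most $m$ and norm at most $D+1$.
\end{proof}

\subsection{Joining intervals}

\begin{lemma}\label{lem:glue}
If an interval $J$ is partitioned into $q$ intervals $I$, each with $\|K_I\|\le w$, then $\|K_J\|\le(2q)^Cw$.
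\end{lemma}
\begin{proof}
For $q=2$ let $Y=(\Id+K_J/w)^{-1}$. In block form, $K_{21}=-w(\Id+K_{22}/w)Y_{21}(\Id+K_{11}/w)$. So $\|K_J\|\le(1+4D)w$. For general $q$, apply this $\lceil\log_2q\rceil$ times.
\end{proof}

Fix the interval for which Theorem~\ref{th:matrix} is to be proved. Rename it $\{1,\dots,n\}$ and write $K$ for the corresponding submatrix. The matrix $P$ will not be used again, and Lemmas~\ref{lem:rows} and~\ref{lem:glue} remain valid.

Put $\ell=\log_24n\ge2$. Lemma~\ref{lem:glue} gives $\|K\|\le(2n)^C$. This proves the theorem if $m>\ell$, so assume $m\le\ell$. We write $a\lessapprox b$ for $a\le\ell^Cb$.

Call an interval \emph{$\Gamma$-tame} if $\|K_I\|\le\Gamma|I|$ for each of its subintervals $I$. By Lemma~\ref{lem:glue}, a union of $q$ consecutive $\Gamma$-tame intervals is $(2q)^C\Gamma$-tame. For a $\Gamma$-tame interval $I$ we also have
\begin{equation}\label{eq:trace}
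\|K_I\|_1\le m\ell\,\Gamma|I| .
\end{equation}
Indeed, halve $I$ repeatedly. Each off-diagonal block has rank at most $m$, so each generation contributes at most $m\Gamma|I|$, and so does the diagonal.

\subsection{Intervals on which nothing is forgotten}

Put $\Delta=mn(1+\|K\|)^2$, so that $\ln(1+\Delta)\lessapprox1$.

\begin{lemma}\label{lem:key}
Let an interval $J$ be partitioned into $\Gamma$-tame intervals, called blocks. Let $K'$ and $X$ be matrices on $J$ such that $K'$ is lower triangular, $\|K'-K_J\|\le1$, $\operatorname{rank}X\le m$ and $\|X\|\le\Delta$. Suppose that $K'(t,s)=X(t,s)$ whenever $s<t$ and a whole block lies between $s$ and $t$. Then $\|K_J\|\lessapprox\Gamma|J|$.
\end{lemma}

\begin{proof}
Write $X=UV$ with inner dimension $m$, $\|U\|\le1$ and $\|V\|\le\Delta$.

\emph{Step 1: choosing cuts.}
Let $Q=2+\lceil m\log_2(1+\Delta^2)\rceil\lessapprox1$. Arrange the blocks in consecutive groups of $Q$, of which the last may be incomplete. For a group $\mathcal G$ put $a_{\mathcal G}=1+\|K'_{\mathcal G}\|$. By tameness, $a_{\mathcal G}\lessapprox\Gamma|\mathcal G|$.

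Number the blocks of a complete group by $1,\dots,Q$, and let $X_{ji}=U_jV_i$ be the corresponding submatrices. We claim that $\|X_{j+1,j}\|\le a_{\mathcal G}$ for some $j<Q$. Put $B_j=\Id+\sum_{i<j}V_iV_i^*$. Since $(X_{j+1,i})_{i<j}$ is a submatrix of $K'_{\mathcal G}$, we have $\|U_{j+1}B_j^{1/2}\|\le a_{\mathcal G}$. If $\|X_{j+1,j}\|>a_{\mathcal G}$, then $\|B_j^{-1/2}V_j\|>1$, so $\det B_{j+1}>2\det B_j$. This cannot hold for all $j<Q$, because $\det B_Q\le(1+\Delta^2)^m$.

In each complete group, cut between such a pair of blocks. The cuts divide $J$ into intervals that we call \emph{cells}. A cell meets at most two groups, and a group meets at most two cells. Give a cell $E$ the weight
\[
w_E=\|K_E\|_1+\sum_{\mathcal G\text{ meets }E}a_{\mathcal G},\qquad\text{and put}\quad W=\sum_Ew_E .
\]
By~\eqref{eq:trace}, $|J|\le W\lessapprox\Gamma|J|$. Since $\|K\|\le(2n)^C$, we also have $\ln W\lessapprox1$. We will prove that $\|K_J\|\lessapprox W$.

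Let $A$ be the part of $X$ that lies strictly below the diagonal cells. Then $K'-A$ consists of the diagonal cells of $K'$ and of one block $K'_{j+1,j}-X_{j+1,j}$, of norm at most $2a_{\mathcal G}$, at each cut. These blocks occupy disjoint rows and disjoint columns. Hence, if $J'$ is a union of consecutive cells of weight at most $w$, then
\begin{equation}\label{eq:KA}
\|K_{J'}-A_{J'}\|\le1+(w+1)+2w\le5w .
\end{equation}

In each cell, pass to a complex orthonormal basis in which the diagonal cell of $X$ is upper triangular. This does not affect norms of submatrices formed by whole cells. Now $A$ is exactly the strictly lower triangular part of $X$. Let $u_k$ be the rows of $U$, let $v_k$ be the columns of $V$, and put $h_k=u_kv_k=X(k,k)$. At most $m$ of the numbers $h_k$ in a cell are nonzero.

\emph{Step 2: a determinant inequality.}
Put $i_*=\lceil\log_2W\rceil$ and $\eta=(16(i_*+1))^{-2}$. Let $\rho\lessapprox1$ be large. The only requirements on $\rho$ below have the form $Cm\rho^{-c}\le\eta$.

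Fix $\lambda\in(0,1]$. Call a cell \emph{light} if $\lambda w_E\le1/\rho$. At most $\lambda\rho W$ cells are not light, so there are at most $1+\lambda\rho W$ maximal intervals of light cells. Let $J'$ be one of them. By~\eqref{eq:KA},
\begin{equation}\label{eq:SA}
\|(\Id+\lambda A_{J'})^{-1}\|\le2D,\qquad\|S_\lambda(A_{J'})-S_\lambda(K_{J'})\|\le C/\rho .
\end{equation}
For $k\in J'$ consider the linear system
\[
o_k=\lambda u_k\xi_k,\qquad\xi_{k+1}=\xi_k+v_k(e_k-o_k),
\]
with scalar inputs $e_k$ and initial state $\bar e/\rho$, where $\bar e\in\mathbb C^m$. Its output is
\[
o=\Omega(\bar e,e):=\frac\lambda\rho\,(\Id+\lambda A_{J'})^{-1}\Pi_{J'}U\bar e+S_\lambda(A_{J'})e .
\]
By~\eqref{eq:SA}, $\|\Omega\|\le C$. By~\eqref{eq:SA} and Lemma~\ref{lem:rows}, applied to the light cells, every row of $\Omega$ has squared norm at most $Cm\rho^{-c}\le\eta$.

Write $\xi_k=\Xi_k(\bar e,e)$ and $\Sigma_k=\Xi_k\Xi_k^*$. The row bound says that $\lambda^2u_k\Sigma_ku_k^*\le\eta$. Since $\xi_k$ does not depend on $e_k$,
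\[
\Sigma_{k+1}=F_k\Sigma_kF_k^*+v_kv_k^*,\qquad F_k=\Id-\lambda v_ku_k .
\]
Here $\det F_k=1-\lambda h_k$ and $F_kv_k=(1-\lambda h_k)v_k$. Put $\nu_k=v_k^*\Sigma_k^{-1}v_k$ and $t_k=\lambda|h_k|$. The matrix determinant lemma (with continuity when $F_k$ is singular) and Cauchy--Schwarz give
\begin{equation}\label{eq:det}
d_k:=\frac{\det\Sigma_{k+1}}{\det\Sigma_k}=|1-\lambda h_k|^2+\nu_k,\qquad\nu_k\ge\frac{t_k^2}{\eta}.
\end{equation}
In particular $d_k\ge(1-t_k)^2+t_k^2\ge1/2$, so by induction every $\Sigma_k$ is invertible.

Initially $\Sigma=\rho^{-2}\Id$. The final state is $\bar e/\rho+V(e-o)$, so the final $\Xi$ has norm at most $1/\rho+C\Delta$. Therefore
\begin{equation}\label{eq:sumd}
\sum_{k\in J'}\ln d_k\le2m\ln(1+C\rho\Delta)=:Q_1\lessapprox1 .
\end{equation}

\emph{Step 3: the numbers $h_k$ are small in total.}
For $s\ge1$, let $\mathcal N(s)$ be the number of $k\in J$ with $|h_k|>s$, and let $\sigma(s)$ be the sum of the remaining $|h_k|$. Apply Step 2 with $\lambda=2\sqrt\eta/s$. For $k$ in a light cell, \eqref{eq:det} gives two cases.
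\begin{itemize}
\item If $|h_k|>s$, then $t_k>2\sqrt\eta\ge4\eta$. So $d_k\ge1+t_k^2/(2\eta)\ge3$ and $\ln d_k\ge1$.
\item If $|h_k|\le s$, then $t_k\le1/2$. So $\ln d_k\ge2\ln(1-t_k)\ge-4t_k$.
\end{itemize}
Sum~\eqref{eq:sumd} over all maximal intervals of light cells, and allow $m$ further indices for each of the other cells. This gives
\[
\mathcal N(s)\le4\lambda\sigma(s)+Q_1(1+\lambda\rho W)+m\lambda\rho W\le\frac{8\sqrt\eta}{s}\,\sigma(s)+Q_2\Bigl(1+\frac Ws\Bigr),
\]
with $Q_2\lessapprox1$. Consequently,
\[
\sigma(2s)\le\sigma(s)+2s\,\mathcal N(s)\le\Bigl(1+\frac1{i_*+1}\Bigr)\sigma(s)+2Q_2(s+W).
\]
We have $\sigma(1)\le|J|\le W$. After $i_*$ doublings we reach $s_*=2^{i_*}\in[W,2W)$ and obtain
\begin{equation}\label{eq:atoms}
\sigma(s_*)\lessapprox W,\qquad\mathcal N(s_*)\lessapprox1 .
\end{equation}

\emph{Step 4: conclusion.}
Apply Step 2 with $\lambda=1/(\rho W)$. All cells are now light, so $J'=J$. By~\eqref{eq:atoms}, $\sum_k\min\{t_k,1\}\lessapprox1$. By~\eqref{eq:det},
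\[
d_k\ge(1-t_k)^2+t_k^2+\nu_k/2\ge e^{-4\min\{t_k,1\}}\,(1+\nu_k/2).
\]
So~\eqref{eq:sumd} gives $\sum_k\ln(1+\nu_k/2)\lessapprox1$.

Let $\mathcal O_k$ map the state $\xi_{k+1}$ to the later outputs when the later inputs vanish. Up to zero columns, $\mathcal O_k\Xi_{k+1}$ is a submatrix of $\Omega$. Hence $\|\mathcal O_k\Sigma_{k+1}^{1/2}\|\le C$. The $k$-th column of $S_\lambda(A)$ is $\mathcal O_kv_k$, so its squared norm is at most $C\,v_k^*\Sigma_{k+1}^{-1}v_k$. By the determinant lemma,
\[
v_k^*\Sigma_{k+1}^{-1}v_k=1-\frac{\det(F_k\Sigma_kF_k^*)}{\det\Sigma_{k+1}}=\frac{\nu_k}{d_k}\le\min\{1,2\nu_k\}.
\]
It follows that $\|S_\lambda(A)\|_F^2\lessapprox1$.

We can therefore divide $J$ greedily into $q\lessapprox1$ intervals $I$, each of which is either a single cell or a union of cells with $\|S_\lambda(A)\Pi_I\|_F\le1/4$. In the first case $\|K_I\|\le W$. In the second case~\eqref{eq:SA} gives $\|S_\lambda(K_I)\|\le1/2$. Since $\lambda K_I=S_\lambda(K_I)(\Id-S_\lambda(K_I))^{-1}$, we get $\|K_I\|\le1/\lambda=\rho W$. Lemma~\ref{lem:glue} now gives $\|K_J\|\lessapprox W$.
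\end{proof}

\subsection{Induction on the rank}

\begin{proof}[Proof of Theorem~\ref{th:matrix}]
For a matrix $Y$ and an interval $J$, let $Y[J]$ be the submatrix whose rows come after $J$ and whose columns come before $J$. It describes the information that is carried across $J$. For $r=m,m-1,\dots,0$ we construct a lower triangular matrix $K^{(r)}$ and a partition $\mathcal P_r$ of $\{1,\dots,n\}$ into $\Gamma_r$-tame intervals such that
\[
\|K^{(r)}-K\|\le\frac{m-r}m,\qquad\operatorname{rank}K^{(r)}[I]\le r\ \ (I\in\mathcal P_r),\qquad\Gamma_r\le\ell^{C(m-r)} .
\]
For $r=m$ take $K$ itself, the partition into single points, and $\Gamma_m=1$.

Suppose that $Y=K^{(r)}$ and $\mathcal P_r$ have been constructed and that $r\ge1$. Call the members of $\mathcal P_r$ blocks. Call a union $J$ of consecutive blocks \emph{retentive} if the $r$-th singular value of $Y[J]$ exceeds $1/(mn)$.

\emph{Retentive intervals are tame.} Let $J$ be retentive. Let $Y_c$ be the submatrix of $Y$ with rows in $J$ and columns before $J$, and $Y_r$ the one with rows after $J$ and columns in $J$. For each block $I\subset J$, the matrix $Y[J]$ is a submatrix of $Y[I]$, so both have rank $r$. Put
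\[
X=Y_c\,Y[J]^+\,Y_r .
\]
Then $\operatorname{rank}X\le r$ and $\|X\|\le\Delta$. By Lemma~\ref{lem:algebra}(2), $X(t,s)=Y(t,s)$ for all $s<t$ in $J$ that are separated by a block. Lemma~\ref{lem:key}, with $K'=Y_J$, gives $\|K_J\|\lessapprox\Gamma_r|J|$.

Every union of consecutive blocks inside $J$ is again retentive. An arbitrary subinterval of $J$ consists of such a union and at most two parts of blocks. By Lemma~\ref{lem:glue}, $J$ is $\ell^C\Gamma_r$-tame.

\emph{The new partition.} Going from left to right, add blocks to the current interval until it is not retentive, and then start a new interval. The last interval also closes in this way, because its matrix $Y[J]$ is empty. Each resulting interval is a retentive or empty interval followed by one block. So it is $\Gamma_{r-1}$-tame with $\Gamma_{r-1}\le\ell^C\Gamma_r$. These intervals form $\mathcal P_{r-1}$.

\emph{The new matrix.} For each $J\in\mathcal P_{r-1}$ in turn, replace $Y[J]$ by its truncated singular value decomposition of rank at most $r-1$. This replacement is a multiplication of $Y[J]$ from the left by an orthogonal projection, and also a multiplication from the right by another one. If $J'$ precedes $J$, the effect on $Y[J']$ is a multiplication from the left by an orthogonal projection. If $J'$ follows $J$, it is such a multiplication from the right. Hence no singular value of any $Y[J']$, $J'\in\mathcal P_{r-1}$, ever increases.

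Each replacement therefore changes $Y$ by at most $1/(mn)$ in norm, and it preserves the rank bounds already achieved. After at most $n$ replacements we obtain $K^{(r-1)}$.

When $r=0$, the matrix $K^{(0)}$ vanishes at all entries separated by a block. Lemma~\ref{lem:key} with $X=0$ gives $\|K\|\lessapprox\Gamma_0n$. Thus $\|K\|\le\ell^{Cm}n$.
\end{proof}

\section{Proofs of the Lower Bounds}

Translations and rescalings of $f$ and of the space map $m$-vector methods to $m$-vector methods. So we may assume $L=1+\mu$, which gives $\mu=1/(\kappa-1)\le\min\{1,2/\kappa\}$. We may also choose $x^0$ and $R$ as we like. Let $C_0$ be the constant of Theorem~\ref{th:matrix} for $D=6/\alpha^2$, and put
\[
\Lambda=(\log_24\kappa)^{(C_0+5)m},\qquad n_0=\max\{1,\lfloor\kappa/\Lambda\rfloor\},\qquad
q=\Bigl\lceil\frac{N+1}{n_0}\Bigr\rceil,\qquad\zeta=\Bigl(\frac\alpha7\Bigr)^{q+1}.
\]

\subsection{Prescribed coefficients}

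Let $H$ be a strictly lower triangular matrix indexed by $0,\dots,N$. Given vectors $\bar x,g_k,e_k$ and numbers $\varphi_k$, define
\[
x_k=\bar x-\sum_{s<k}H_{ks}(g_s+\mu x_s+e_s),\qquad y_k=x_k-g_k .
\]
Add an index $*$ with $x_*=y_*=g_*=0$ and $\varphi_*=0$. Consider the system
\begin{align}
\varphi_i-\varphi_j-\ip{g_j}{y_i-y_j}&\ge0&&(i,j\in\{*,0,\dots,N\}),\label{eq:sys1}\\
\alpha^2\|g_k\|^2-\|e_k\|^2-\mu^2\zeta^2\|\bar x\|^2&\ge0&&(k=0,\dots,N).\label{eq:sys2}
\end{align}
It is linear in $\varphi$ and in the Gram matrix of the $2N+3$ vectors $\bar x,g_k,e_k$. By Theorem~\ref{th:interp}, \eqref{eq:sys1} says exactly that some convex $1$-smooth function $f_0$ has
\[
f_0(0)=0,\qquad\nabla f_0(0)=0,\qquad\nabla f_0(x_k)=g_k,\qquad f_0(x_k)=\varphi_k+\tfrac12\|g_k\|^2 .
\]

\begin{lemma}\label{lem:feasible}
If $H$ has order at most $m$, then \eqref{eq:sys1}--\eqref{eq:sys2} has a solution in $\R^{2N+3}$ with $\|\bar x\|=1$.
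\end{lemma}
\begin{proof}
Suppose not. If $\bar x=0$ in a solution, then by induction $x_k=g_k=e_k=0$ for all $k$. So by homogeneity no solution has a Gram matrix of trace $1$.

\emph{Step 1: multipliers.}
The Gram matrices of trace $1$ form a compact convex set, and $\varphi$ is unconstrained. Strict separation of a compact convex set from a polyhedral cone gives multipliers $\omega_{ij}\ge0$ for~\eqref{eq:sys1} and $\tau_k\ge0$ for~\eqref{eq:sys2} with two properties. First, $\varphi$ cancels in the weighted sum of the left-hand sides, which means $\sum_i\omega_{ij}=\sum_i\omega_{ji}$ for all $j$. Second, the remaining quadratic form in $(\bar x,g,e)$ is negative definite. By the second property we may increase the $\tau_k$ slightly and assume that they are all positive.

From now on $\bar x,g_k,e_k$ are arbitrary real numbers, and norms and adjoints refer to $\ip uv=\sum_{k=0}^N\tau_ku_kv_k$. With the convention $u_*=0$, define
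\[
(M_0u)_j=\frac1{\tau_j}\sum_i\omega_{ij}(u_j-u_i),\qquad\text{so that}\qquad(M_0^*u)_j=\frac1{\tau_j}\sum_i\omega_{ji}(u_j-u_i).
\]
Both matrices have nonpositive off-diagonal entries and nonnegative row sums, and $\ip u{M_0u}=\frac12\sum_{i,j}\omega_{ij}(u_i-u_j)^2\ge0$.

Put $A=(\Id+\mu H)^{-1}H$. It is strictly lower triangular and, by Lemma~\ref{lem:algebra}(1), has order at most $m$. Negativity of the quadratic form gives, for all $\bar x,g,e$,
\begin{equation}\label{eq:cert}
\ip g{M_0(x-g)}+\alpha^2\|g\|^2-\|e\|^2\le\mu^2\zeta^2\bar x^2\|\one\|^2,\qquad x=\bar x(\Id-\mu A)\one-A(g+e).
\end{equation}

\emph{Step 2: the hypotheses of Theorem~\ref{th:matrix}.}
Let $K=\Id+A$ and $P=(\Id+M_0)^{-1}$. By the properties of $M_0$, the matrix $P$ has nonnegative entries, $P\one\le\one$ and $P^*\one\le\one$.

For $0\le\lambda\le1$ take $\bar x=0$ and $g=-S_\lambda(A)e$ in~\eqref{eq:cert}. Then $g=\lambda x$, so the first term is nonnegative. Hence
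\begin{equation}\label{eq:sector}
\|S_\lambda(A)\|\le1/\alpha\qquad(0\le\lambda\le1).
\end{equation}
Since $\Id+\lambda K=(1+\lambda)\bigl(\Id+\frac\lambda{1+\lambda}A\bigr)$, we get $\|(\Id+\lambda K)^{-1}\|\le1+1/\alpha$ for all $\lambda\ge0$.

Next let $T=(\Id-P)K=PM_0K$. Given $u$, put $g=P^*u$ and $t=A^*M_0^*g$. Then
\[
T^*u=M_0^*g+t,\qquad u=g+M_0^*g,\qquad\|g\|\le\|u\|,\qquad\|M_0^*g\|\le\|u\| .
\]
Taking $\bar x=0$ and $e=-t/2$ in~\eqref{eq:cert} gives
\[
\ip g{T^*u}\ge\alpha^2\|g\|^2+\tfrac14\|t\|^2\ge\alpha\|g\|\,\|t\| .
\]
On the one hand, $\frac14\|t\|^2\le\|u\|(\|u\|+\|t\|)$. So $\|t\|\le5\|u\|$ and $\|T\|\le6$. On the other hand, $\|g\|\le\alpha^{-2}\|T^*u\|$ and $\|t\|\le\alpha^{-1}\|T^*u\|$. Since $u=g+T^*u-t$, we get $\|T^{-1}\|\le3/\alpha^2$. Thus~\eqref{eq:hyp} holds with $D=6/\alpha^2$.

\emph{Step 3: a contradiction.}
Divide $\{0,\dots,N\}$ into $q$ intervals $I_1,\dots,I_q$ of length at most $n_0$. If $n_0=1$, then $A_{I_j}=0$. Otherwise Theorem~\ref{th:matrix} gives
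\[
\mu\|A_{I_j}\|\le\frac4\kappa\,n_0\,(\log_24\kappa)^{C_0m}\le\frac15 .
\]
So $Y=S_\mu(A)$ satisfies $\|Y_{I_j}\|\le1/4$, and $\|Y\|\le1/\alpha$ by~\eqref{eq:sector}.

Take $\bar x=1$, $e=0$ and $g=\mu(\Id-2Y)\one$ in~\eqref{eq:cert}. Then $x=(\Id-2Y)\one$ and $g=\mu x$. The first term in~\eqref{eq:cert} is nonnegative, so $\alpha\|x\|\le\zeta\|\one\|$.

Restricting the equation $x=(\Id-2Y)\one$ to $I_j$ gives $\frac12\|\Pi_{I_j}\one\|\le\|x\|+\frac2\alpha\|\Pi_{<I_j}\one\|$. By induction on $j$, this implies $\|\one\|\le(7/\alpha)^q\|x\|$. Hence $\zeta\ge\alpha(\alpha/7)^q=7\zeta$, which is impossible.
\end{proof}

A solution with $\|\bar x\|=1$ defines an instance. Regard its vectors as elements of $\R^{d-1}$, let $f_0$ be an interpolating function, and put
\[
f(x,\xi)=f_0(x)+\tfrac\mu2\|x\|^2+\tfrac\mu2\xi^2,\qquad(x,\xi)\in\R^{d-1}\times\R .
\]
This function is $L$-smooth and $\mu$-strongly convex, with minimizer $0$. Start at $x^0=(\bar x,\zeta)$, so that $R=\sqrt{1+\zeta^2}$. At call $k$, return
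\[
\tilde g_k=(g_k+\mu x_k+e_k,\,0).
\]
The method with coefficient matrix $H$ then visits the points $x^k=(x_k,\zeta)$. By~\eqref{eq:sys2} and $\ip{g_k}{x_k}\ge0$,
\[
\|\tilde g_k-\nabla f(x^k)\|^2=\|e_k\|^2+\mu^2\zeta^2\le\alpha^2\|g_k\|^2\le\alpha^2\|\nabla f(x^k)\|^2 .
\]
So the answers are admissible. Moreover, for all $k\le N$,
\begin{equation}\label{eq:hidden}
\|x^k-x^*\|\ge\zeta,\qquad\|\tilde g_k\|\ge(1-\alpha)\mu\zeta .
\end{equation}

\subsection{Adaptive coefficients}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $H$ of order at most $m$, let $\Phi(H)$ be the set of records of the $N+1$ calls in the instances just described. By Lemma~\ref{lem:feasible} this set is nonempty. It is convex, because for fixed $H$ the record is an affine function of $\varphi$ and of the Gram matrix of $\bar x,g_k,e_k$. When $H$ stays bounded, so do the solutions with $\|\bar x\|=1$. The constraints are closed, so $\Phi$ has closed graph.

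Fix an $m$-vector method. Feeding a record $r$ to its coefficient rules produces a matrix $H(r)$. By Proposition~\ref{prop:order} this matrix has order at most $m$. It depends continuously on $r$, and its row $k$ depends only on the part of $r$ that describes the first $k$ calls.

Put $b=((1-\alpha)\mu\zeta)^2$. For numbers $B_k\ge b$, let $\mathcal D$ be the set of records whose matrix is positive semidefinite, whose $k$-th diagonal entry lies in $[b,B_k]$, and whose $k$-th function value lies in $[0,B_k]$. This set is nonempty, compact and convex.

We choose the numbers $B_k$ successively. Once $B_0,\dots,B_{k-1}$ are fixed, rows $0,\dots,k$ of $H(r)$ are bounded on $\mathcal D$, independently of the later choices. Since $\|\tilde g_s\|\le2L\|x^s-x^*\|$, this bounds $\|\tilde g_k\|^2$ and $f(x^k)$ for every instance counted in $\Phi(H(r))$. Let $B_k$ be such a bound. Together with~\eqref{eq:hidden}, this gives $\Phi(H(r))\subset\mathcal D$ for all $r\in\mathcal D$.

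By Theorem~\ref{th:kakutani}, there is a record $r\in\Phi(H(r))$. Run the method on an instance that has the coefficient matrix $H(r)$ and the record $r$. By induction on $k$, the method sees the initial parts of $r$, uses the coefficients $H(r)$, and visits the points $x^k$ of the instance. So~\eqref{eq:hidden} holds for this run.

Finally, $n_0\ge\kappa/(2\Lambda)$, so $q+1\le2+2\Lambda N/\kappa$. Since $R\le\sqrt2$,
\[
\|x^k-x^*\|\ge\frac{\zeta R}{\sqrt2}\ge\frac{\alpha^2}{70}\,R\,\exp\Bigl(-2\ln\frac7\alpha\cdot\frac{\Lambda N}\kappa\Bigr).
\]
The factor $2\ln(7/\alpha)$ is absorbed by increasing the constant in the exponent of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowerconvex}]
Put $\ell=\log_24N$ and $\kappa=N\ell^{C'm}$ with $C'\ge1$. Since $m\le\ell$, we have $\log_24\kappa\le2C'\ell^2\le\ell^{3+\log_2C'}$. Let $C$ be the constant of Theorem~\ref{th:lower}, and choose $C'\ge C(3+\log_2C')$. Then the exponential in that theorem is at least $1/e$. Strong convexity gives
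\[
f(x^k)-f^*\ge\frac L{2\kappa}\Bigl(\frac{\alpha^2R}{70e}\Bigr)^2\qquad(k\le N),
\]
which is the claim, with a larger constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The assumption on $\varepsilon$ gives $\ln\frac{\alpha^2}{70\varepsilon}\ge\frac12\ln\frac1\varepsilon$. So the first inequality follows from Theorem~\ref{th:lower}.

For the second, apply Theorem~\ref{th:upper} with $p=m-1$ and $\delta=0$. Since $\beta^{-p}\le\sqrt\kappa$ and $\frac32\kappa^{3/2}\le\kappa^2\le\varepsilon^{-2}$, we get
\[
\|x^N-x^*\|^2\le\varepsilon^{-2}\exp\Bigl(-\frac{(1-\alpha)^2N}{112\,\beta^p\kappa}\Bigr)R^2 .
\]
It suffices to take $N=\lceil448(1-\alpha)^{-2}\beta^p\kappa\ln(1/\varepsilon)\rceil$. The bounds on the least $m$ follow by taking logarithms in the two inequalities.
\end{proof}

\end{document}
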